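# Nearly Optimal Markov Policies in Finite Affine Monotonic Models: Tower-Size Periods and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study optimization over all nonrandomized Markov policies in affine monotonic dynamic programming, where the cost of a policy is the limit superior of its finite horizon costs. We assume $n$ states, finitely many controls, rational data, and at least one contractive policy. We show that any policy can be matched within $\epsilon$, at all states where its cost is below a given bound, by an eventually periodic policy whose period is at most a tower of exponentials of height $O(n)$. A height of order $n$ is also necessary, even for one initial state, and approximating the optimal cost of one state is TOWER-hard, so it cannot be done in elementary time. We also show that no algorithm can distinguish models that have a policy optimal from all initial states from models in which no Markov policy, randomized or not, is within 1 of optimal from all initial states. The negative results hold for stochastic shortest path problems, with additive or exponential cost, in which every cycle has length zero.

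## I. Introduction

We consider the affine monotonic model of Bertsekas [1], an infinite horizon dynamic programming (DP for short) model that includes stochastic shortest path (SSP) problems with multiplicative or exponential cost. It comes with two goals: to find the optimal cost function $J^*$, and to find a policy that attains $J^*$ at every state.

Both goals are met in [1] under a condition that forces each noncontractive policy to have infinite cost from some state. A stationary optimal policy then exists and the usual algorithms apply, as in the earlier SSP analyses of Bertsekas and Tsitsiklis [2], Denardo and Rothblum [3], and Patek [4]. Without that condition, [1] and its additive cost counterpart by Bertsekas and Yu [5] show that $J^*$ may violate Bellman's equation. They solve instead the problem restricted to contractive policies, which for finite control sets is a linear program. This leaves open what good policies for the original problem look like, and how hard they are to find.

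We address these questions for finite control sets and rational data, assuming that a contractive policy exists. As in [1], policies are nonrandomized and Markov unless we say otherwise. Our results are the following.

1. Eventually periodic policies are nearly optimal. With $n$ states, the period can be bounded by a tower of $O(n)$ exponentials, with the data length and the inverse accuracy on top (Prop. 2).
2. There are problems with $n$ states and $O(n)$-bit numbers where coming within 1 of the optimal cost of a single state requires a period that is a tower of height $\Omega(n)$. Computing the optimal cost of one state to within 1 is TOWER-hard (Prop. 5).
3. It is undecidable whether some policy is optimal from all states, or even within 1 of optimal from all states. This remains so if $J^*$ is given and randomized Markov policies are allowed (Prop. 6).

The last two results hold for additive and for exponential cost SSP problems in which all cycles have length zero. Thus the zero length cycles that invalidate Bellman's equation in Example 2 of [1] also make the problem intractable.

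To place these results in context, we recall that the standard discounted and average cost problems are solvable in polynomial time [6], and that finding an optimal first control for a horizon written in binary is EXPTIME-complete [7]. Piribauer and Baier [8] prove Positivity-hardness for several other criteria, and remark that they know of no natural undecidable problem for finite-state models with one weight function and one objective. Under imperfect observation much stronger negative results are known. Approximation is undecidable for probabilistic automata and unobserved control problems, by work of Condon and Lipton [10] based on Freivalds [9], and of Madani, Hanks, and Condon [11]; see Rote [12] for an exposition. Chatterjee and Doyen [13] show that nonrandomized strategies may need nonelementary memory in partially observed stochastic games.

The closest precedent for our upper bound is due to Chatterjee, Saona, and Ziliotto [14]. By tracking supports, they obtain nearly optimal eventually periodic policies for unobserved average reward problems, without a bound on the period. Here the bound is explicit, the matrices need not be stochastic, and the cost must be controlled at every late stage rather than on average.

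Our lower bounds use the Freivalds–Condon–Lipton test as a component. The main new step is to make a *perfectly observed* system behave like an unobserved one. A Markov policy cannot treat differently two portions of probability that occupy the same state at the same time. A large portion, which the cost can detect, can therefore be used to block the wrong moves of portions that are far too small for the cost to detect.

Section II formulates the problem, and Section III proves the upper bound. Section IV gives the version of the test that we need. Sections V and VI contain the negative results for one initial state and for all initial states, respectively.

Regarding notation, vector inequalities are componentwise and $e_i$ is the $i$th unit row vector. For a row vector, $\|\cdot\|$ is the $\ell_1$ norm, and for a matrix it is the largest norm of a row. We write
$$\mathrm{tow}(0,x)=x,\qquad \mathrm{tow}(k+1,x)=2^{\mathrm{tow}(k,x)},\qquad \mathrm{tow}(k)=\mathrm{tow}(k,1).$$
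A quantity is *elementary in $x$* if it is at most $\mathrm{tow}(c,x)$ for an absolute constant $c$. The class TOWER consists of the problems decidable in time $\mathrm{tow}(p(N))$ on inputs of length $N$, for some elementary function $p$. Hardness for this class refers to reductions that run in elementary time [15].

## II. Problem Formulation

The states are $1,\ldots,n$, and state $i$ has a control set $U(i)$. We are given nonnegative scalars $b(i,u)$ and $A_{ij}(u)$, and a vector $\bar J\ge0$. A function $\mu$ with $\mu(i)\in U(i)$ selects a vector $b_\mu$ and a matrix $A_\mu$ row by row, and defines the mapping $T_\mu J=b_\mu+A_\mu J$. We put $TJ=\min_\mu T_\mu J$. A *policy* is a sequence $\pi=\{\mu_0,\mu_1,\ldots\}$, and
$$J_\pi=\limsup_{N\to\infty}T_{\mu_0}\cdots T_{\mu_{N-1}}\bar J,\qquad J^*=\inf_\pi J_\pi .$$
The policy is *optimal* if $J_\pi=J^*$. It is *eventually periodic*, with transient $N$ and period $d$, if $\mu_{k+d}=\mu_k$ for all $k\ge N$. We call $\mu$ *contractive* if $A_\mu^k\to0$.

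**Assumption 1.** The sets $U(i)$ are finite, the data are rational, and some $\mu$ is contractive.

Let $\ell$ be the binary length of the data, and let $\hat J$ be the optimal cost function over contractive stationary policies. We use one result from [1, Props. 5(d) and 6(a)]: under Assumption 1 there is a contractive $\hat\mu$ with
$$\hat J=(I-A_{\hat\mu})^{-1}b_{\hat\mu}=T_{\hat\mu}\hat J=T\hat J. \tag{1}$$

### A. SSP Problems with Zero Length Cycles

A *potential problem* is specified by rational transition probabilities $p_{ij}(u)$ on $\{1,\ldots,n,t\}$, where $t$ is absorbing, and by a positive integer function $\Phi$ on this set. It is the affine monotonic model with
$$A_{ij}(u)=p_{ij}(u),\qquad b(i,u)=p_{it}(u)\Phi(t),\qquad \bar J(i)=\Phi(i).$$
Its $N$-stage cost is $E\{\Phi(i_N)\}$, where $i_N$ is the state at time $N$. It has two equivalent SSP forms, in which every cycle has length zero.

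- With additive transition cost $\Phi(j)-\Phi(i)$, the $N$-stage cost is $E\{\Phi(i_N)\}-\Phi(i_0)$.
- With exponential cost and transition length $\ln\Phi(j)-\ln\Phi(i)$, the $N$-stage cost is $E\{\Phi(i_N)\}/\Phi(i_0)$. This is again an affine monotonic model with rational data, now with $\bar J\equiv1$.

The three forms have the same optimal policies. At a state with $\Phi(i)=1$ they also have the same differences $J_\pi(i)-J^*(i)$.

Our constructions have one or two *distinguished* states, each with $\Phi=1$ and a single control. Every other state has a control *stop*, which leads to $t$. Assumption 1 therefore holds, and our negative results apply to all three forms.

## III. Approximation by Eventually Periodic Policies

In this section Assumption 1 is in force. We fix a policy $\pi=\{\mu_0,\mu_1,\ldots\}$ and scalars $\epsilon\in(0,1]$ and $M\ge1$, and we put $\mathcal I=\{i\mid J_\pi(i)\le M\}$. We call a policy $\pi'$ *acceptable* if $J_{\pi'}(i)\le J_\pi(i)+\epsilon$ for all $i\in\mathcal I$.

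It is not enough to repeat a segment of $\pi$ that nearly returns to its starting point, because a small leak in each repetition accumulates. We will find a segment in which, after some mass is discarded, there are no small leaks.

### A. Flows and Subflows

We add a state $t$ with one control, put $m=n+1$, and define
$$B_\mu=\begin{pmatrix}A_\mu&b_\mu\\0&1\end{pmatrix},\qquad f=\begin{pmatrix}\bar J\\1\end{pmatrix},\qquad B_k=B_{\mu_k}.$$
The $k$-stage cost from $i$ is $e_iB_0\cdots B_{k-1}f$.

We first remove the states from which all cost can be avoided. Let $D_0=\{i\mid f(i)=0\}$, and let $D_{r+1}$ consist of the states of $D_0$ having a control whose row is supported in $D_r$. These sets decrease, and $D_{n+1}=D_n$. Always using such controls on $D_n$ makes the cost zero there and raises no other cost. The other costs are then those of the model with the rows and columns of $D_n$ deleted, which still satisfies Assumption 1. So we may assume that $D_n$ is empty.

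It follows that from any state, under any controls, one of the $r$-stage costs with $0\le r\le n$ is positive. That cost is at least $a^m$, where $a\le1$ is a lower bound on the nonzero data. Let $X_k$ be the matrix with rows $e_iB_0\cdots B_{k-1}$, $i\in\mathcal I$, and let $x_k$ be the sum of its rows. For large $k$,
$$\|x_k\|\le a^{-m}\sum_{r=0}^n x_{k+r}f\le a^{-m}m^2(M+1).$$

Let $v$ be the column vector $(\hat J,1)$, and let $Z=\{i\mid v(i)=0\}$. By Eq. (1), $B_\mu v\ge v$ for all $\mu$. We call a control *tight* if its row satisfies this inequality with equality. The controls of $\hat\mu$ are tight, and the row of a tight control at a state of $Z$ is supported in $Z$.

We fix $R\ge\max\{m,1/\epsilon\}$ such that $\|(I-A_{\hat\mu})^{-1}\|\le R$, $\|x_k\|\le R$ for large $k$, and all nonzero entries of $f$, $v$, and the $B_\mu$ lie in $[1/R,R]$. By Cramer's rule we can take $R$ elementary in $\ell+M+1/\epsilon$.

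For $\theta>0$, we say that a time $k_0$ is *$\theta$-late* if the following hold for all $k\ge k_0$:

- $\|x_k\|\le R$, and $(X_kf)(i)\le J_\pi(i)+\epsilon/2$ for $i\in\mathcal I$;
- $x_kv\le x_{k_0}v+\theta$;
- the control $\mu_k(j)$ is tight whenever $x_k(j)\ge\theta$.

The sequence $x_kv$ is nondecreasing and bounded, so its increments $x_k(B_kv-v)$ tend to zero. Since there are finitely many controls, all sufficiently large times are $\theta$-late.

A *subflow* on an interval of times is a sequence of matrices with $0\le Y_k\le X_k$ and $Y_{k+1}=Y_kB_k$. We write $y_k$ for the sum of the rows of $Y_k$, and $S_k$ for the support of $y_k$. The *defect* of the subflow is $\max_k(x_k-y_k)v$.

The *$\eta$-restart at time $r$* is the subflow obtained by setting to zero each column $j$ of $Y_r$ with $j\in Z$ or $y_r(j)<\eta$, and propagating from time $r$. A subflow is *$(L,\eta)$-stable* if, whenever $r$ and $r+L$ lie in its interval, the $\eta$-restart at $r$ has support $S_{r+L}$ at time $r+L$.

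### B. Repeating a Stable Subflow

**Proposition 1.** *Let $L\ge1$ be an integer, let $\eta\in(0,1]$, and put $\theta=\eta R^{-L}$. There are an integer $L'\ge L$ and a scalar $\zeta>0$, depending only on $R,L,\eta$, with $L'$ and $1/\zeta$ elementary in $R+L+1/\eta$, for which the following holds. If $k_0$ is $\theta$-late and there is an $(L,\eta)$-stable subflow on $[k_0,k_0+L']$ with defect at most $\zeta$, then there is an acceptable eventually periodic policy with period at most $L'$.*

*Proof.* Each nonzero entry of the row sum of a restart is at least $\theta$ after $L$ stages. By stability,
$$y_r(j)\ge\theta,\qquad j\in S_r,\quad k_0+L\le r\le k_0+L'. \tag{2}$$
The controls used at these states and times are therefore tight. Also, a unit of mass placed at one of them has norm at most $R/\theta$ for the rest of the interval.

Let $\delta\le\theta/(2m)$ be a positive scalar, to be chosen below. Take $L'$ to be a multiple of $L$ with $L'/L>2^m(1+mR/\delta)^{m^2}$. Among the times $k_0+L,k_0+2L,\ldots$ there are then $k<l$ with
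$$S_k=S_l=S,\qquad \|Y_k-Y_l\|\le\delta .$$
The rows of $B_k\cdots B_{l-1}$ indexed by $S$ vanish outside $S$. By tightness, the $S\times S$ submatrix has the form
$$W=\begin{pmatrix}P&G\\0&H\end{pmatrix},\qquad Pv=v,\qquad \|W\|\le R/\theta,$$
where the blocks correspond to $S\setminus Z$ and $S\cap Z$, and $v$ is restricted to the first block. We split row vectors accordingly as $(w^1,w^2)$. We now obtain estimates for $H$ and $P$ that do not depend on $\delta$ or on $l-k$.

*The matrix $H$.* The mass $y_k^2$ is still in $Z$ at time $l-L$, so the restart at that time discards it. Yet that restart has at least $\theta$ at every state of $S$ at time $l$. Hence, componentwise,
$$y_k^2H\le y_l^2-\theta\le y_k^2-\theta/2\le\Big(1-\frac{\theta}{2R}\Big)y_k^2 .$$
With Eq. (2), this gives
$$\sum_{j\ge0}\|H^j\|\le2R^2/\theta^2. \tag{3}$$

*The entries of $P$.* We bound the nonzero entries from below by counting enlargements of a support, a device familiar from consensus theory [16]. Fix $i\in S\setminus Z$. For $k\le r\le l$, let $w_r=y_k(i)e_iB_k\cdots B_{r-1}$, let $F_r$ be the part of its support outside $Z$, and put
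$$\rho_r=\min_{j\in F_r}\frac{w_r(j)}{y_r(j)},\qquad \psi_r=\sum_{j\in F_r}y_r(j)v(j)\le R^2 .$$
By tightness, the mass of $y_r$ on $F_r$ contributes exactly $\psi_r$ to $\psi_{r+1}$, and each state of $F_{r+1}$ has a predecessor in $F_r$. Thus $\psi_{r+1}\ge\psi_r$ and $\rho_{r+1}\ge\rho_r\theta/R^2$.

If no state of $S_r\setminus F_r$ has a transition into $F_{r+1}$, then $\rho_{r+1}\ge\rho_r$. Otherwise $\psi_{r+1}\ge\psi_r+\theta/R^2$, which can happen at most $R^4/\theta$ times. Since $\rho_k=1$, every nonzero entry of $P$ is at least $(\theta/R)(\theta/R^2)^{R^4/\theta}$.

*The powers of $W$.* The matrix $\tilde P$ with entries $P_{ij}v(j)/v(i)$ is stochastic. Its nonzero entries are at least some $\kappa\le1$, with $1/\kappa$ elementary in $R/\theta$. Let $Q=(I+\tilde P)/2$, let $Q^\infty=\lim_jQ^j$, and put $\gamma=(\kappa/2)^m$.

From every state, $Q^m$ reaches a recurrent class with probability at least $\gamma$. Within each recurrent class, all its entries are at least $\gamma$. Therefore $\|Q^{2mj}-Q^\infty\|\le4(1-\gamma)^j$, and $\sum_j\|Q^j-Q^\infty\|\le8m/\gamma$. For any row vector $w$,
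$$w-wQ^\infty=\tfrac12\,w(I-\tilde P)\sum_{j\ge0}(Q^j-Q^\infty).$$
Since $Q^\infty\tilde P=Q^\infty$, it follows that
$$\|w\tilde P^j-w\|\le2\|w-wQ^\infty\|\le(8m/\gamma)\|w\tilde P-w\|,\qquad j\ge0. \tag{4}$$
The bound between the outer terms holds for $P$ with an extra factor $R^2$.

Now let $w$ be a row of $Y_k$, and put $\Delta_j=wW^j-w$, so that $\|\Delta_1\|\le\delta$. Equation (4) bounds the first block of $\Delta_j$. The second block satisfies
$$\Delta^2_{j+1}=\Delta^2_jH+\Delta^1_jG+\Delta^2_1,$$
so Eq. (3) bounds it too. We obtain $\|\Delta_j\|\le C\delta$ for all $j$, with $C$ elementary in $R/\theta$. We choose $\delta$ so that also $C\delta R^2/\theta\le\epsilon/4$. This determines $L'$.

*The periodic policy.* For $k\le r<l$, let $\mu'_r$ agree with $\mu_r$ on $S_r$ and with $\hat\mu$ elsewhere. All these controls are tight. Let $\pi'$ follow $\pi$ before time $k$, and then repeat $\mu'_k,\ldots,\mu'_{l-1}$ forever.

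For $i\in\mathcal I$, write row $i$ of $X_k$ as $w+z$, where $w$ is row $i$ of $Y_k$, $z\ge0$, and $zv\le\zeta$. The part $w$ stays within the sets $S_r$, repeated periodically. Its contribution to the cost at time $r+j(l-k)$ is
$$wW^jB_k\cdots B_{r-1}f\le(Y_rf)(i)+\epsilon/4\le J_\pi(i)+3\epsilon/4 .$$

It remains to treat $z$. By tightness its product with $v$ stays constant. So its part outside $Z$ always has norm at most $R\zeta$, and sends at most $R^3\zeta$ into $Z$ per stage.

Consider a unit of mass placed in $Z$ at any time from $k$ on. It remains in $Z$. Until it enters the periodic sets $S_r$ it moves according to $A_{\hat\mu}$, so its norms during this phase sum to at most $R$, and at most $R$ enters. Mass that has entered stays in these sets. It is multiplied by $H$ over each full period, and grows by at most $R/\theta$ over part of a period. By Eq. (3), the norms of the unit at all later times have a sum at most $K$, with $K$ elementary in $L'+R/\theta$.

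In particular the initial mass of $z$ in $Z$ tends to zero. Summing over the at most $mL'$ pairs of an entry state and an entry phase, we see that the limit superior of the cost of $z$ is at most $R(R+mL'KR^3)\zeta$. We choose $\zeta$ to make this at most $\epsilon/4$. Then $\pi'$ is acceptable. ∎

### C. Main Result

**Proposition 2 (Upper Bound on the Period).** *There is an absolute constant $c$ such that, under Assumption 1, for every policy $\pi$, every $\epsilon\in(0,1]$, and every $M\ge1$, some eventually periodic policy $\pi'$ with period at most*
$$\mathrm{tow}(cn,\ \ell+M+1/\epsilon)$$
*satisfies $J_{\pi'}(i)\le J_\pi(i)+\epsilon$ at all states $i$ with $J_\pi(i)\le M$.*

*Proof.* Put $L_{-1}=\zeta_{-1}=1$. For $\sigma=0,\ldots,m$, let $\eta_\sigma=\zeta_{\sigma-1}/(3mR)$, apply Prop. 1 with $(L,\eta)=(L_{\sigma-1},\eta_\sigma)$, and set
$$L_\sigma=L',\qquad \zeta_\sigma=\min\{\zeta,\ \zeta_{\sigma-1}/3\}.$$
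Each step adds a bounded number of exponentials, so $L_m$ obeys the stated bound. We work after a time that is $\theta$-late, where $\theta$ is smaller than $\zeta_m$ and than all the numbers $\eta_\sigma R^{-L_{\sigma-1}}$.

Say that a subflow has *type $\sigma$* if its interval has length $L_\sigma$, its supports have at most $\sigma$ elements, and its defect is at most $\zeta_\sigma$. The matrices $X_k$ give a subflow of type $m$. If a subflow of type $\sigma$ is $(L_{\sigma-1},\eta_\sigma)$-stable, Prop. 1 completes the proof.

Otherwise, the restart $Y'$ at some time $r$ has a strictly smaller support than $Y$ at time $r+L_{\sigma-1}$. Supports that agree once agree thereafter, so the support of $Y'$ is strictly smaller throughout $[r,r+L_{\sigma-1}]$. Since $y'_kv$ is nondecreasing,
$$(x_k-y'_k)v\le(x_k-x_r)v+(x_r-y_r)v+(y_r-y'_r)v\le\zeta_m+\zeta_\sigma+mR\eta_\sigma\le\zeta_{\sigma-1}.$$
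Thus $Y'$ gives a subflow of type $\sigma-1$. A subflow of type 0 is zero and hence stable, so the descent ends. ∎

Since $J^*\le\hat J$, and $\hat J$ is elementary in $\ell$, the parameter $M$ can be dropped for nearly optimal policies. In particular, each state has an $\epsilon$-optimal eventually periodic policy with period at most $\mathrm{tow}(O(n),\ell+1/\epsilon)$. If an optimal policy exists, one such policy serves for all states.

## IV. A Verifier for Counter Machines

This section gives a version of the test of Freivalds [9] and Condon and Lipton [10]. We include a proof because we need its size and its speed.

A counter machine [17] starts with all counters zero. An instruction increments a counter, or branches on whether a counter is zero and decrements it if it is not. We convert the machine into a directed graph with a start vertex and a different final vertex. Each edge increments, decrements, or tests for zero one of $\nu$ *integer* counters. A word $w$ of edges is *valid* if it is a path from the start vertex to the final vertex, all its tests are correct, and all counters are zero at the end.

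Only the branch taken when a counter $c$ is nonzero needs comment. It uses an auxiliary counter $c'$. We decrement $c$, traverse any number of times a loop that decrements $c$ and increments $c'$, and test $c=0$. We then traverse any number of times a loop with the opposite effect, and test $c'=0$. Loops at the final vertex allow the counters to be emptied. The graph has size linear in that of the machine, and it has a valid word if and only if the machine halts. If the machine halts in $N$ steps, valid words have length between $N$ and $O(N^2)$.

Given a rational $\delta\in(0,1/2]$, put $K=6\nu/\delta$ and $\lambda=1/(4K)$. The *verifier* reads the alphabet $\Sigma_0$ consisting of the edges and a separator $\#$. Its states are $\mathrm{idle}$, an absorbing state $\mathrm{acc}$, the vertices, and the pairs $(c,\sigma)$ with $c$ a counter and $\sigma=\pm1$. Its substochastic matrices $V_a$, $a\in\Sigma_0$, are defined as follows. From states other than $\mathrm{acc}$, all probability not mentioned goes to $\mathrm{idle}$.

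- On $\#$, the state $\mathrm{idle}$ moves to the start vertex with probability $1/8$, and to each $(c,\sigma)$ with probability $\delta/(16\nu)$. The final vertex moves to $\mathrm{acc}$ with probability $1/4$. From each $(c,\sigma)$, probability $1/4$ is *lost*.
- On an edge, the tail of that edge moves to its head with probability $\lambda$. If the edge tests $c$, then $(c,\sigma)$ moves to each of $(c,1)$ and $(c,-1)$ with probability $\lambda/2$. Otherwise $(c,\sigma)$ stays in place with probability $\lambda K^{\sigma d}$, where $d\in\{-1,0,1\}$ is the change that the edge makes to $c$.

Every row other than that of $\mathrm{acc}$ gives probability at least $3/4$ to $\mathrm{idle}$.

**Proposition 3.** *Let the verifier start at $\mathrm{idle}$.*

*(a) If the input has no factor $\#w\#$ with $w$ valid, the probability of $\mathrm{acc}$ is at most $1/4$.*

*(b) If $w$ is valid and the input is $\#w\#w\cdots$, the lost probability never exceeds $\delta$. The probability of $\mathrm{acc}$ is at least $1-2\delta$ after $N_w$ letters, where $N_w=O(|w|\lambda^{-|w|}/\delta)$.*

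*Proof.* Consider a factor $\#w\#$ with no $\#$ in $w$. Let $p$ be the probability of $\mathrm{idle}$ just before it, and put $p'=p\lambda^{|w|}/32$. At the closing separator, the amount accepted is $p'$ if $w$ is a path from the start vertex to the final vertex, and zero otherwise. The amount lost is
$$p'\,\frac\delta\nu\sum_c\prod_\Delta\frac{K^\Delta+K^{-\Delta}}2,$$
where $\Delta$ ranges over the net changes of $c$ on the pieces into which the tests of $c$ cut $w$.

For a valid word all the $\Delta$ vanish, and the loss is $\delta p'$. For an invalid path from the start vertex to the final vertex some $\Delta$ is nonzero, and the loss is at least $p'\delta K/(2\nu)=3p'$. This proves (a) and the first claim of (b). Finally, while the probability that is neither accepted nor lost exceeds $\delta$, we have $p\ge3\delta/4$. Each copy of $w$ then adds at least $3\delta\lambda^{|w|}/128$ to $\mathrm{acc}$, which gives the bound on $N_w$. ∎

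## V. Case of a Single Initial State

A limit superior ignores any finite initial behavior, so we must force the controller to submit to the verifier infinitely often. We do this with $s$ nested timers, each of which can run exponentially longer than the one before. Put
$$\Lambda=8^{s+3},\qquad \delta=1/(8\Lambda),$$
and use the verifier with this $\delta$.

### A. Timers

Let $\Sigma=(\Sigma_0\times\{0,\ldots,s-1\})\cup\{\star\}$. The *level* of a pair is its second component, and the level of $\star$ is $s$. We define a system
$$z_{k+1}=z_kW_{a_k}+y_{a_k},\qquad a_k\in\Sigma, \tag{5}$$
where the $W_a$ are block diagonal substochastic matrices and the $y_a$ are nonnegative row vectors. Its index set $Q$ has $s+1$ blocks.

For $1\le j\le s$, block $j$ is a *timer* with two states, *safe* and *exposed*.

- On a letter of level at least $j$, both rows are zero, and $y_a$ puts one unit at the safe state.
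- On a letter of level $j-1$, the exposed row is zero. Safe mass becomes exposed with probability $\delta$, and otherwise stays safe.
- On a letter of lower level, safe mass stays safe. Exposed mass becomes safe with probability $1/2$, and otherwise stays exposed.

Block $s+1$ is the verifier, which reads the first component of each pair. On $\star$, the row of $\mathrm{acc}$ is $\frac34e_{\rm idle}$, its other rows are zero, and $y_\star$ puts $1/4$ at $\mathrm{idle}$. All other entries of the $y_a$ are zero. Every nonzero row of every $W_a$ has sum at least $3/4$.

### B. The Control Problem

The *gates of $q\in Q$* are the distinct rows $W_a(q,\cdot)$, $a\in\Sigma$. Gates of different elements of $Q$ are regarded as different. A letter $a$ *opens* the gate $W_a(q,\cdot)$ of each $q$ and *closes* the others. The number $\Gamma$ of gates is linear in $s$ plus the size of the graph. Put
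$$\beta=\frac1{2\Gamma},\qquad\alpha=\frac{\beta\delta}\Lambda,\qquad C=\frac{2\Lambda}\alpha .$$

Apart from the distinguished state 1, the states form three layers. Layer 0 consists of $Q$ and a *hub* $o$. Layer 1 consists of copies $q'$ and $o'$. Layer 2 consists of copies $q''$ and $o''$, and of the gates. Besides *stop*, the transitions are as follows.

- State 1 moves to $o$. A state of layer 0 moves to its copy in layer 1, and a copy in layer 2 moves to its original in layer 0.
- At $q'$, the control selects a gate of $q$, and the system moves there.
- At $o'$, the control is a letter $a$. The system moves to each gate closed by $a$ with probability $\beta$, to each $q''$ with probability $\alpha y_a(q)$, and otherwise to $o''$.
- At a gate, the control *return* leads to $o$. The control *pass* leads to $Q$ according to the gate's row, and to $o$ with the remaining probability.

A *round* is one passage through the three layers. Let $\alpha z_k$ be the vector of probabilities on $Q$ at the start of round $k$, and let $m_k(j)$ be the total of $z_k$ on block $j$. With $\omega_j=\Lambda4^{-j}$, define the affine functions
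$$F^+(m)=\sum_{j=1}^{s+1}\omega_j\big(m(j)-1\big),\qquad F^-(m)=\sum_{j=1}^{s+1}2^{-j}\omega_j\big(1-m(j)\big).$$
For $q$ in block $j$, set
$$\Phi(q)=C+F^+(e_j/\alpha),\qquad \Phi(q')=C+F^-(e_j/\alpha),$$
$$\Phi(o)=C+F^+(0),\qquad \Phi(o')=C+F^-(0).$$
Let $\Phi=C$ on layer 2, $\Phi(t)=2C$, and $\Phi(1)=1$. These are positive integers.

If the policy never stops, the three values of $E\{\Phi\}$ in round $k$ are
$$C+F^+(m_k),\qquad C+F^-(m_k),\qquad C. \tag{6}$$
In general the first two expressions are lower bounds, and the third value is $C$ plus $C$ times the probability of having stopped.

**Proposition 4.** *(a) If there is a valid word $w$ with $N_w<\mathrm{tow}(s)$, then $J^*(1)\le C+1$.*

*(b) If $J_\pi(1)<C+4$, there is a valid word. If in addition $\pi$ is eventually periodic, its period exceeds the length of some valid word.*

*Proof.* (a) Each $\mathrm{tow}(j)$ divides the next. Give $a_k$ the largest level $j\le s$ for which $\mathrm{tow}(j)$ divides $k$. Between successive letters $\star$, let the first components spell a prefix of $\#w\#w\cdots$. At $q'$ select the open gate, pass at open gates, return at closed gates, and never stop.

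Then $z_k$ satisfies Eq. (5), except that $y_{a_k}$ is multiplied by the hub probability $1-\alpha\|z_k\|$. Let $\bar z_k$ be the solution of Eq. (5) itself, starting from zero. Each of its blocks has mass at most 1, and $\alpha(s+1)\le\delta$. Hence $(1-\delta)\bar z_k\le z_k\le\bar z_k$.

In $\bar z_k$, timer $j$ is reset every $\mathrm{tow}(j)$ rounds. Each intervening letter of level $j-1$ destroys at most
$$\delta\,2^{1-\mathrm{tow}(j-1)}=2\delta/\mathrm{tow}(j),$$
so after the first reset the mass of the timer stays at least $1-2\delta$. By Prop. 3(b), the verifier's masses $r$ and $r'$ just after successive letters $\star$ satisfy $r'\ge\frac34(1-2\delta)r+\frac14$. Their limit inferior is thus at least $1-6\delta$, and at most $\delta$ more is lost in between.

It follows that $m_k(j)\le1$ and $\liminf_k m_k(j)\ge1-8\delta$ for all $j$. So $F^+(m_k)\le0$ and $\limsup_kF^-(m_k)\le8\delta\Lambda=1$. Equation (6) gives the result.

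(b) The total stopping probability is less than $4/C<\beta/4$. From now on we consider only rounds so late that $F^+(m_k)<4$ and $F^-(m_k)<4$. The first inequality gives $\|z_k\|<\Lambda$, so $Q$ has probability less than $\alpha\Lambda<\beta/4$. The hub then has probability at least $1/2$. It cannot stop, and so a letter $a_k$ is chosen at $o'$.

Each closed gate receives probability at least $\beta/2$. If it had a nonzero row and passed, then $Q$ would have probability at least $3\beta/8$ in the next round, which is impossible. Thus *no* probability reaches $Q$ through a closed gate, and
$$z_{k+1}\le z_kW_{a_k}+y_{a_k}. \tag{7}$$

We next claim that for $1\le j\le s+1$,
$$m_k(i)\le1\ \text{ for all } i<j\quad\Longrightarrow\quad m_k(j)>1/2. \tag{8}$$
Suppose this fails, and put $\rho=2^{-j-1}$. We have
$$\rho F^+(m_k)+F^-(m_k)=\sum_i\omega_i(\rho-2^{-i})\big(m_k(i)-1\big).$$
The terms with $i<j$ are nonnegative, the term with $i=j$ is at least $\rho\omega_j/2$, and the term with $i=j+1$, if present, is zero. The remaining terms sum to at least $-\rho\omega_j/12$. The total is at least $\frac5{24}\Lambda8^{-j}>13$, whereas the left side is less than 5. This proves Eq. (8).

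We now show by induction on $j\le s$ that letters of level at least $j$ eventually occur with bounded gaps. This is trivial for $j=0$. Assume it for all levels below $j$, and let $D$ bound the gaps for level at least $j-1$. By Eq. (7), each timer $i<j$ has mass at most 1 once it has been reset. So Eq. (8) gives $m_k(j)>1/2$ for all large $k$.

In a stretch with no letter of level at least $j$, each disjoint pair of successive letters of level $j-1$ multiplies the mass of timer $j$ by at most $1-\delta2^{-D}$. This mass lies between $1/2$ and $\Lambda$, so such stretches have bounded length. The induction is complete.

Consequently $\star$ occurs infinitely often, and Eq. (8) gives $m_k(s+1)>1/2$ for all large $k$. Just after $\star$, all of the verifier's mass is at $\mathrm{idle}$. Suppose that factors $\#w\#$ with $w$ valid eventually cease to occur. By Eq. (7) and Prop. 3(a), the masses after successive letters $\star$ then satisfy $r'\le\frac3{16}r+\frac14$. Their limit superior is at most $4/13<1/2$, a contradiction.

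So such factors occur arbitrarily late. If $\pi$ has eventual period $d$, so does the sequence $\{a_k\}$. Since $w$ contains no $\#$, we get $d>|w|$. ∎

### C. Main Results

**Proposition 5 (Lower Bounds on the Period and on Computation).** *The following hold for potential problems, in each of their three forms, with nonrandomized Markov policies.*

*(a) For every sufficiently large $s$, there is a problem with $O(s)$ states, $O(s^2)$ controls per state, and $O(s)$-bit numbers, in which every eventually periodic policy with $J_\pi(1)\le J^*(1)+1$ has period greater than $\mathrm{tow}(s)$.*

*(b) Given a problem and an integer $C$, it is TOWER-hard to distinguish $J^*(1)\le C+1$ from $J^*(1)\ge C+4$. In particular, no algorithm approximates $J^*(1)$ to within 1 in elementary time.*

*Proof.* Suppose that a machine with a fixed number of counters halts in $N\le\mathrm{tow}(s-2)$ steps. Its valid words satisfy $N_w\le2^{O(sN^2)}$, which is less than $\mathrm{tow}(s)$ for large $s$. So Prop. 4(a) applies to the problem with $s$ timers.

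(a) Take a machine with $O(s)$ instructions that sets a counter to 1 and applies $s$ times a fixed routine for $x\mapsto2^x$. For large $s$, its running time lies between $\mathrm{tow}(s)$ and $\mathrm{tow}(s+1)$. The problem with $s+3$ timers has the stated size and satisfies $J^*(1)\le C+1$. Valid words have length at least $\mathrm{tow}(s)$, so the claim follows from Prop. 4(b).

(b) Let a Turing machine decide a language in time $\mathrm{tow}(p(N))$, with $p$ elementary. Counter machines with a fixed number of counters simulate Turing machines with elementary slowdown [17]. Given an input of length $N$, we can therefore construct such a machine that halts within $\mathrm{tow}(p(N)+N+c)$ steps if the input is accepted, and otherwise runs forever. Here $c$ depends only on the Turing machine.

Take $s=p(N)+N+c+2$, enlarging $c$ if necessary. The control problem is constructed in elementary time. By Prop. 4, it has $J^*(1)\le C+1$ if the input is accepted and $J^*(1)\ge C+4$ if it is not. In the additive form, $C$ is replaced by $C-1$. The last assertion follows from the time hierarchy theorem. ∎

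Propositions 2 and 5(a) show that, for data of polynomial length and accuracy 1, the worst-case period is a tower of height $\Theta(n)$.

## VI. Case of All Initial States

When one policy must serve two initial states, its early behavior matters: probability from the two states that has once merged can never be separated again. This makes the timers unnecessary, and makes the construction robust to randomization. A *randomized Markov policy* draws its control from a distribution that depends on the current state and time, as allowed in [1].

**Proposition 6 (Existence of Optimal Policies).** *From a counter machine one can compute a potential problem with distinguished states 1 and 2, together with its optimal cost function $J^*$, such that:*

*(a) If the machine halts, some nonrandomized periodic policy is optimal from all states.*

*(b) If the machine does not halt, every Markov policy $\pi$, randomized or not, has $J_\pi(i)>J^*(i)+1$ for $i=1$ or $i=2$.*

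*In these problems randomization does not change $J^*$. No algorithm distinguishes the two cases.*

*Proof.* We modify the construction of Section V-B. Let $Q$ now be the set of verifier states other than $\mathrm{acc}$, and take one gate $(q,a)$ for each $q\in Q$ and $a\in\Sigma_0$. Put
$$\beta=\frac1{2|Q||\Sigma_0|},\qquad\delta=\frac\beta{160|\Sigma_0|},$$
and use the verifier with this $\delta$. The row of gate $(q,a)$ is $2V_a(q,\cdot)-e_{\rm idle}$. It is substochastic on $Q\cup\{\mathrm{acc}\}$ and gives probability at least $1/2$ to $\mathrm{idle}$. Gates have the controls *pass* and *return*, as before.

At $q'$, control $a$ leads to $(q,a)$ or to $\mathrm{idle}''$, with probability $1/2$ each. At $o'$, control $a$ leads to each gate $(q,a')$ with $a'\ne a$ with probability $\beta$, and otherwise to $o''$.

There are three further deterministic cycles, each with one state per layer. One passes through $\mathrm{acc}$ in layer 0, and we call the others $O_1$ and $O_2$. State 1 moves to $o$ or to the layer 0 state of $O_1$, with probability $1/2$ each. State 2 moves likewise to $\mathrm{idle}$ or to $O_2$. At states other than 1 and 2 we set $\Phi=C+(2/\delta)\phi$, where $C=4/\delta$, $\phi(t)=2$, and the other values of $\phi$ are as follows.

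| States | Layer 0 | Layer 1 | Layer 2 |
|---|---|---|---|
| cycle of $\mathrm{acc}$ | $1$ | $-1$ | $1$ |
| cycle $O_1$ | $0$ | $0$ | $-1$ |
| cycle $O_2$ | $-1$ | $1-2\delta$ | $-1$ |
| all others | $0$ | $0$ | $1$ |

*The optimal cost.* On $O_1$ and $O_2$ it is optimal never to stop. From the other states of the three layers, $\limsup E\{\phi\}\ge1$ because of layer 2, with equality for every policy that never stops. So all such policies are optimal from all states except possibly 1 and 2.

Let $p_1$ and $p_2$ be the limiting probabilities of the cycle of $\mathrm{acc}$, given that the state at time 1 is $o$ and $\mathrm{idle}$, respectively. Without stopping, the limits of $E\{\phi\}$ along the three layers are
$$\tfrac12(p_1,\,-p_1,\,0)\ \text{ from state 1},\qquad \tfrac12(p_2-1,\ 1-2\delta-p_2,\ 0)\ \text{ from state 2}. \tag{9}$$
With stopping these are lower bounds. The third limit is then at least half the probability of stopping from $o$ or from $\mathrm{idle}$, respectively. Thus $J_\pi(1),J_\pi(2)\ge C$ for every Markov policy, randomized or not.

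Returning at all gates gives $p_1=0$. Always choosing an edge as the letter, and passing only at the gate formed by the final vertex and $\#$, gives $p_2=1$. Hence $J^*(1)=J^*(2)=C$.

(a) Let $w$ be valid, and let $a_0a_1\cdots=\#w\#w\cdots$. In round $k$ use $a_k$ at $o'$ and at every $q'$, pass exactly at the gates $(q,a_k)$, and never stop. Probability at the hub then never reaches $Q$ or $\mathrm{acc}$, while probability on $Q$ follows the matrices $V_{a_k}$. So $p_1=0$, and $p_2\ge1-2\delta$ by Prop. 3(b). By Eq. (9), this policy is optimal.

(b) Suppose that $J_\pi(1),J_\pi(2)\le C+1$. By Eq. (9) and the remarks after it, $p_1\le\delta$, $p_2\ge1-3\delta$, and the probability of stopping from $o$ is at most $\delta$. Replace *stop* everywhere by another control. The resulting policy has $p_1\le2\delta$ and $p_2\ge1-3\delta$.

Let $P_k$ be its transition matrix over round $k$, on $Q\cup\{o,\mathrm{acc}\}$. By construction,
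$$P_k(o,o)\ge\tfrac12,\qquad P_k(q,\mathrm{idle})\ge\tfrac12,\quad q\in Q.$$
Let $d_k=(e_{\rm idle}-e_o)P_0\cdots P_{k-1}$, with positive and negative parts $d_k^+$ and $d_k^-$. Define the amount canceled at $j$ in round $k$ by
$$\gamma_k(j)=\min\{(d_k^+P_k)(j),\ (d_k^-P_k)(j)\}.$$
The common norm of $d_k^+$ and $d_k^-$ starts at 1 and decreases by $\sum_j\gamma_k(j)$ in round $k$. Since $\lim_kd_k(\mathrm{acc})\ge1-5\delta$, we have
$$\|d_k^\pm\|\ge1-5\delta,\qquad\sum_{k,j}\gamma_k(j)\le5\delta. \tag{10}$$

Let $N$ be the first index with $d_N(\mathrm{acc})>1/2$. We claim that
$$d_k^-(o)\ge\tfrac12,\qquad (d_k^-P_k)(\mathrm{idle})=\gamma_k(\mathrm{idle}),\qquad k<N. \tag{11}$$
Suppose that $k<N$ and $d_k(o)<0$, as is true for $k=0$. Then $d_k^+$ has mass at least $1/2-5\delta$ on $Q$, so $(d_k^+P_k)(\mathrm{idle})\ge1/8>5\delta$. By Eq. (10), the second relation in Eq. (11) follows.

This relation shows that $d_k^-$ has mass at most $10\delta$ on $Q$. It has at most $2\delta$ at $\mathrm{acc}$, so $d_k^-(o)\ge1-17\delta\ge1/2$. Finally, $(d_k^-P_k)(o)\ge1/4>\gamma_k(o)$, so $d_{k+1}(o)<0$. This proves Eq. (11) by induction.

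Let $a_k$ be a most probable letter at $o'$ in round $k$. Let $\xi_k$ be the largest probability of *pass* in that round at a gate $(q,a)$ with $a\ne a_k$. Then $P_k(o,\mathrm{idle})\ge\beta\xi_k/(2|\Sigma_0|)$. Equations (10) and (11) give
$$\sum_{k<N}\xi_k\le\frac{20\delta|\Sigma_0|}\beta=\frac18 .$$

For $k<N$ we have $d_k^+(o)=0$. Therefore, on $Q\cup\{\mathrm{acc}\}$, the vector $d_{k+1}^+$ is at most $d_k^+V_{a_k}$ plus a nonnegative vector of norm at most $\xi_k$. There is no valid word, so Prop. 3(a) yields $d_N(\mathrm{acc})\le1/4+1/8$. This contradicts the choice of $N$ and proves (b).

The last assertion follows from the undecidability of halting for counter machines [17]. ∎

For problems that have an optimal policy, Prop. 2 provides an eventually periodic policy with $J_\pi\le J^*+1$ and a computably bounded period. However, *no computable function of $\ell$ bounds both the transient and the period of such a policy*. Indeed, in a potential problem the cost of a given eventually periodic policy can be computed exactly, from the limits of a finite rational Markov chain along residue classes. A computable bound would allow exhaustive search to separate the two cases of Prop. 6.

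## VII. Concluding Remarks

We have determined, up to a constant factor in the height of a tower, how long the period of a nearly optimal nonrandomized Markov policy must be in a finite affine monotonic model. We have also shown that the restriction to contractive policies in [1] and [5] has a strong computational justification. The restricted optimum $\hat J$ is given by a linear program, whereas approximating $J^*$ takes nonelementary time and the existence of an optimal policy is undecidable.

The results have two limitations. First, Prop. 2 does not bound the transient, so it gives no upper bound on the time needed to approximate one component of $J^*$. Accordingly, Prop. 5(b) asserts hardness and not completeness. Second, the negative results depend on the policy class of [1]. Proposition 5 uses the absence of randomization, and neither Prop. 5 nor Prop. 6 is claimed for history-dependent policies.

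## VIII. References

[1] Bertsekas, D. P., 2016. "Affine Monotonic and Risk-Sensitive Models in Dynamic Programming," Report LIDS-3204, revised November 2017; arXiv:1608.01393.

[2] Bertsekas, D. P., and Tsitsiklis, J. N., 1991. "An Analysis of Stochastic Shortest Path Problems," Math. of OR, Vol. 16, pp. 580-595.

[3] Denardo, E. V., and Rothblum, U. G., 1979. "Optimal Stopping, Exponential Utility, and Linear Programming," Math. Programming, Vol. 16, pp. 228-244.

[4] Patek, S. D., 2001. "On Terminating Markov Decision Processes with a Risk Averse Objective Function," Automatica, Vol. 37, pp. 1379-1386.

[5] Bertsekas, D. P., and Yu, H., 2016. "Stochastic Shortest Path Problems Under Weak Conditions," Report LIDS-2909, MIT.

[6] Papadimitriou, C. H., and Tsitsiklis, J. N., 1987. "The Complexity of Markov Decision Processes," Math. of OR, Vol. 12, pp. 441-450.

[7] Balaji, N., Kiefer, S., Novotný, P., Pérez, G. A., and Shirmohammadi, M., 2019. "On the Complexity of Value Iteration," Proc. ICALP; arXiv:1807.04920.

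[8] Piribauer, J., and Baier, C., 2023. "Positivity-Hardness Results on Markov Decision Processes," arXiv:2302.13675.

[9] Freivalds, R., 1981. "Probabilistic Two-Way Machines," Proc. MFCS, Lecture Notes in Computer Science, Vol. 118, pp. 33-45.

[10] Condon, A., and Lipton, R. J., 1989. "On the Complexity of Space Bounded Interactive Proofs," Proc. FOCS, pp. 462-467.

[11] Madani, O., Hanks, S., and Condon, A., 2003. "On the Undecidability of Probabilistic Planning and Related Stochastic Optimization Problems," Artificial Intelligence, Vol. 147, pp. 5-34.

[12] Rote, G., 2024. "Probabilistic Finite Automaton Emptiness Is Undecidable," arXiv:2405.03035.

[13] Chatterjee, K., and Doyen, L., 2014. "Partial-Observation Stochastic Games: How to Win When Belief Fails," ACM Trans. on Computational Logic, Vol. 15, No. 2.

[14] Chatterjee, K., Saona, R., and Ziliotto, B., 2019. "The Complexity of POMDPs with Long-Run Average Objectives," arXiv:1904.13360.

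[15] Schmitz, S., 2016. "Complexity Hierarchies Beyond Elementary," ACM Trans. on Computation Theory, Vol. 8, No. 1.

[16] Lorenz, J., 2005. "A Stabilization Theorem for Dynamics of Continuous Opinions," Physica A, Vol. 355, pp. 217-223.

[17] Minsky, M. L., 1967. Computation: Finite and Infinite Machines, Prentice-Hall, Englewood Cliffs, N. J.
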